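# Certifiably Robust Interpretation via a Lossless Gaussian Factorization of Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates derived from Rényi differential privacy (RDP) describe an expectation over noise, whereas a deployed system evaluates finitely many points. We show that almost nothing need be lost between the two, for any log-concave noise in any dimension. There are three results. First, every log-concave mechanism is, up to a small total variation error, a post-processing of logarithmically many adaptive *Gaussian* mechanisms. All other randomness is public, and the RDP order and parameter change arbitrarily little. Second, this yields a polynomial-time correlated sampler whose disagreement probability on inputs at total variation distance $\Delta$ is at most $2\Delta/(1+\Delta)+o(1)$. No sampler has a better worst case, even with unlimited time. Third, smoothing with any log-concave noise can be replaced by a deterministic vote of $O(n)$ points that keeps the Neyman–Pearson top-$k$ certificate up to any fixed slack, even when the attacker knows the seed. With polylogarithmically many rounds, the results also cover weighted matroid bases and high-temperature Ising models.

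**Keywords:** Differential Privacy, Robustness, Interpretation, Correlated Sampling, Log-Concave Distributions

## 1. Introduction

An interpretation map scores the pixels of an image by their influence on a network's prediction. Imperceptible perturbations can rearrange these scores [2]. Liu, Chen, Liu, Xia and Gan [1] proposed to defend against $\ell_d$-norm attacks by adding generalized normal noise, letting the noisy interpretations vote, and analyzing the vote through RDP. Their analysis concerns the expected vote, and they treat a finite vote as an estimate of it.

**A Motivating Example.** A hospital wants each image to receive the same explanation every time, so it fixes the noise vectors $\delta_1,\dots,\delta_T$. For a generic attack $\tilde x$, the sets $\{x+\delta_t\}$ and $\{\tilde x+\delta_t\}$ are disjoint. A network can behave arbitrarily on them, and the certificate disappears. To restore it, nearby images must consult the *same* voters, as often as their noise distributions overlap. Shared rejection sampling achieves this, but takes time exponential in the dimension. We therefore ask:

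**Can a polynomial-time algorithm with a public seed retain the full guarantee of a noise distribution, whatever its shape?**

We answer this for log-concave noise, without assuming independent coordinates, symmetry, smoothness or additivity.

**Our main theoretical contribution** is a factorization theorem (Theorem 2). It reproduces the noise by a few adaptive Gaussian rounds and shows that publishing the entire transcript costs almost no privacy. We then replace the Gaussian rounds by a weighted committee of constant size (Theorem 5).

**As consequences,** we obtain optimal correlated sampling (Theorems 6 and 7) and deterministic top-$k$ certificates (Theorem 8). For example, suppose two parties hold convex bodies of equal volume that share half of that volume. Without communicating, and in polynomial time, they can pick nearly uniform points of their bodies that are *identical* with probability at least $1/3-o(1)$. The constant $1/3$ is best possible.

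**Related Works.** Certification by noise was developed in [3, 4, 5], applied to interpretation in [6, 1], extended to many noise shapes in [7], and to adaptive Gaussian steps in [8]. For $d>2$, additive noise of fixed scale certifies $\ell_d$ radii of order at most $n^{1/d-1/2}$ [7, 9, 10]. We preserve the radius of the given noise and do not evade that barrier. Levine and Feizi [11] gave deterministic smoothing for $\ell_1$ attacks, using a specially designed noise.

Correlated sampling with disagreement $2\Delta/(1+\Delta)$ is classical [12, 13] and is optimal for arbitrary distributions [14]. Bun et al. [15] use it to turn privacy into replicability, and show under a cryptographic assumption that no general conversion of this kind is efficient. Even the related rounding problem of [16] is listed without an efficient solution in [17]. We know of no earlier polynomial-time sampler attaining the optimal bound for convex bodies.

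We use Eldan's stochastic localization [18, 19]. Its stability under shared Brownian motion appears in [20], and covariance bounds for tilts are central in [21, 22]. Our thinning step combines Poisson representations [23, 24] with priority sampling [25], and spreads weight over many scales as in embezzlement [26]. The merging follows divide-and-conquer sequential Monte Carlo [27]. The key new step is a look-ahead that gives exact transitions in few rounds and leaks almost nothing, independently of the dimension.

## 2. Preliminaries

**Interpretation Attacks.** Images lie in $\mathcal X=\{0,\dots,255\}^n$. We fix the predicted label. A base interpretation is a map $\mathbf g:\mathbb R^n\to[0,1]^n$, for instance the rank-based scores of [1]. An attack replaces $x$ by $\tilde x\in\mathcal X$ with $\|x-\tilde x\|_d\le L$. Following [1], a map is *$\beta$-top-$k$ robust* at $x$ if every attack leaves at least $\beta k$ of its top $k$ pixels in the top $k$.

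**Rényi Differential Privacy.** For distributions with densities $p,q$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha},\qquad H^2(P,Q)=1-\int\sqrt{pq}.$$
Here $D_1$ is the relative entropy. A mechanism $x\mapsto P_x$ is $(\alpha,\epsilon)$-RDP [28] if $D_\alpha(P_x\|P_{\tilde x})\le\epsilon$ for adjacent inputs. Recall that $H$ is a metric and $H^2\le \mathrm{TV}\le\sqrt2H$. We also use the Bayes errors
$$\operatorname{err}_s(P,Q)=\int\min\{sp,(1-s)q\},\qquad 0\le s\le1.$$
They determine the Neyman–Pearson certificate, and $\operatorname{err}_{1/2}=(1-\mathrm{TV})/2$.

**Stable Noise.** Write $|\cdot|$ for the Euclidean norm. The *tilt* $P_{t,y}$ is proportional to $e^{\langle y,x\rangle-t|x|^2/2}P(dx)$. Denote its normalizing constant, mean and covariance by $\Phi^P_t(y)$, $\mu^P_t(y)$ and $\Sigma^P_t(y)$. Note that $\nabla\mu_t^P=\Sigma_t^P$.

**Definition 1 (Stability).** Let $b,U\ge1$. A distribution $P$ of bounded support is *$(b,U)$-stable* if $\Sigma_t^P(y)\preceq \frac b{1+t}I$ for all $y$ and all $0\le t\le10U$.

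We consider three *admissible families* of size $N\ge\max(n,2)$.

- **(a) Log-concave noise.** The density is proportional to $e^{-V}$ on a convex body inside the unit ball. The body contains a given ball of radius $1/N$, and $V$ is convex with $0\le V\le N$ on it. The body and $V$ are given by oracles.
- **(b) Matroid bases.** The indicator $x$ of a basis has weight $e^{\langle\vartheta,x\rangle}$, where $\|\vartheta\|_\infty\le N$. The matroid is given by an independence oracle. This includes the exponential mechanism for top-$k$ selection with additive scores.
- **(c) Ising models.** A point $x\in\{\pm1\}^n$ has weight $e^{x^\top Ax/2+\langle\vartheta,x\rangle}$, where $\|\vartheta\|_\infty\le N$ and $0\preceq A\preceq cI$ for a fixed $c<1$.

Every log-concave density is in (a) after truncation and rescaling. For generalized normal noise of fixed shape and scale, $N$ is polynomial in $n$ and the inverse truncation error. Distributions being compared always belong to the same family, with the same $n$ and $N$.

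**Committees.** A *committee* is a probability vector $C$ on a countable set of labels, with finitely many nonzero entries. Each label $z$ decodes to a point $y(z)$.

**Definition 2 (Committee Scheme).** A *scheme* uses a random seed $\omega$ to assign a committee $C^P$ to each input $P$. The decoding may depend on $\omega$ but not on $P$. We require that $y(z)\sim P$ when $\omega$ is random and $z\sim C^P$. The scheme has *size* $K$ if every committee has at most $K$ members. It has *stretch* $\kappa$ if, for all inputs,
$$\mathbb E\,H^2(C^P,C^Q)\le\kappa H^2(P,Q).$$

**Intuition for the Stretch.** Let $\pi^P_y$ be the conditional law of $(\omega,z)$ given $y(z)=y$. Disintegration gives, for every $G\ge0$,
$$\mathbb E\sum_z\sqrt{C^P(z)C^Q(z)}\;G(y(z))=\int\sqrt{pq}\,\bigl(1-H^2(\pi_y^P,\pi_y^Q)\bigr)G(y).\tag{1}$$
Thus a stretch near $1$ means that the seed and the label reveal almost nothing beyond the decoded point.

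## 3. The Committee-Smooth Method

If $X\sim P$, then $tX$ plus an independent Brownian motion has the law $\mathbb P$ of the solution of
$$dY_t=\mu_t^P(Y_t)\,dt+dW_t,\qquad Y_0=0.\tag{2}$$
On $[0,t]$, this law has density $\Phi^P_t(Y_t)$ with respect to Wiener measure [18, 19]. In particular, its bridges are Brownian bridges.

Algorithm 1 simulates (2) many steps ahead using public randomness. It then takes one step along the bridge toward the simulated point, and discards the rest.

> **Algorithm 1: Gaussian Rounds**
>
> **Inputs:** a $(b,U)$-stable $P$ and an integer $a\ge2$.
>
> 1. Define $t_j$ by $1+t_j=(1+\frac1{a^2b})^j$. Let $J$ be the first index with $t_J\ge U$. Put $h_j=t_{j+1}-t_j$, $I_j=[t_j,t_{j+a}]$ and $w_j=|I_j|$. The ratio $\theta=h_j/w_j\le1/a$ does not depend on $j$.
> 2. Draw independent **public** Brownian motions $B_j$ on $I_j$, each starting at $0$. Set $Y_0=0$.
> 3. For $j=0,\dots,J-1$, solve (2) on $I_j$ from $Y_{t_j}$ with driving path $B_j$, and call the endpoint $S_j^P$. Set
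> $$c_j^P=Y_{t_j}+\theta(S_j^P-Y_{t_j}),\qquad Y_{t_{j+1}}\sim\mathcal N\bigl(c_j^P,\,(1-\theta)h_jI\bigr).$$
> 4. **Output** $Y_{t_J}/t_J$, rounded to the nearest cube vertex in cases (b) and (c).

Two operations remove the remaining private randomness.

**Thinning.** Fix $\Lambda\ge4$ and $K=\lceil(64\Lambda^2e^{2\Lambda})^2\rceil$. Define
$$\varphi(s)=e^{s/2}\min\{s,2\Lambda-s\}\qquad(0\le s\le2\Lambda-2),$$
and extend $\varphi$ continuously by constants on both sides.

The input is a density $p$ on a space $\mathcal Y$, which is either countable or $\mathbb R$. The seed is a unit-rate Poisson process of points $z=(y_z,u_z)$ in $\mathcal Y\times(0,\infty)$. A point is labelled by its cell (a singleton, or an interval of a fixed grid) and its height rank in that cell. It decodes to $y_z$.

Give $z$ the *time* $\tau_z=u_z/p(y_z)$, and let $\tau_*$ be the $(K+1)$-st smallest time. The output committee has weights proportional to $\varphi(\ln(\tau_*/\tau_z))^2$. A committee can itself be thinned, as a density on its labels.

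**Merging.** To build a committee for a random trajectory, split its steps into two halves with independent seeds. Recursively build a committee $C$ for the first half. For each member $z$, recursively build a committee $C'_z$ for the second half conditioned on $y(z)$, using the same seed for all $z$. Give $(z,z')$ the weight $C(z)C'_z(z')$, and thin with a fresh seed. For a single step, apply a given scheme for that step and thin.

> **Algorithm 2: Committee-Smooth**
>
> **Inputs:** base interpretation $\mathbf g$, image $x$, its noise law $P_x$, and $T$ fixed seeds.
>
> 1. Each seed fixes the paths $B_j$, so Algorithm 1 becomes a chain of $J$ Gaussian steps.
> 2. Treat each step by merging its $n$ independent coordinates. Merge the $J$ steps, thin once more, and decode trajectories as in line 4 of Algorithm 1. Let $C_i^x$ be the result for seed $i$, with decoding $y_i$.
> 3. **Output** $\mathbf m(x)=\frac1T\sum_{i=1}^T\sum_zC_i^x(z)\,\mathbf g(y_i(z))$.

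## 4. Committee-Smooth with Certifiable Robustness

The argument runs as follows:
$$\text{admissible noise}\to\text{stability}\to\text{Gaussian rounds}\to\text{committees}\to\text{certificates}.$$

### 4.1 The Transcript of Algorithm 1

**Lemma 1 (Admissible noise → stability).** *For each admissible family and $\delta\in(0,1/2)$ there are $b,U\le\mathrm{poly}(N/\delta)$ such that:*

1. *Every member is $(b,U)$-stable. Moreover $b\ln(1+U)$ is $O(\ln(N/\delta))$ in case (a), and $O(\ln^2(N/\delta))$ otherwise.*
2. *For $t\ge U$, the law $P*\mathcal N(0,I/t)$, rounded in cases (b) and (c), is within total variation $\delta$ of $P$.*
3. *$P_{t,y}$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(N,t,|y|,1/\zeta)$.*

*Proof.* In case (a), the support bound and the Brascamp–Lieb inequality [29] give $\Sigma_t^P\preceq\min(1,1/t)I$. So $b=2$ works. Tilts are log-concave with polynomially bounded potentials, and can be sampled in polynomial time [30].

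Let $x_0$ be the center of the inner ball, and let $0<\lambda<1$. For $x_1$ in that ball, let $P'$ be the law of $(1-\lambda)X+\lambda x_1$. Convexity gives $P\ge(1-\lambda)^ne^{-\lambda N}P'$, so $\mathrm{TV}(P,P')\le2\lambda N$. Apply this with $\lambda=N|v|$ to $x_1=x_0$ and to $x_1=x_0+v/\lambda$. It follows that translation by $v$ moves $P$ by at most $4N^2|v|$, a bound that is trivial when $N|v|\ge1$. Hence $U=16N^5/\delta^2$ suffices.

In cases (b) and (c), $|x|^2$ is affine on the cube, so tilting changes only $\vartheta$. The basis generating polynomial of a matroid is log-concave on the positive orthant [31], which says that $\Sigma\preceq\operatorname{diag}(\mu)\preceq I$. For Ising models, the Poincaré inequality of [32], applied to linear functions, gives $\Sigma\preceq(1-c)^{-1}I$ for every external field. The same papers give polynomial-time samplers. Take $U=8\ln(2n/\delta)$ and $b=O(U)$. Rounding fails with probability at most $2ne^{-U/8}=\delta$. ∎

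Let $\mathsf T^P$ be the law of the whole transcript $(B_0,\dots,B_{J-1},Y_{t_1},\dots,Y_{t_J})$.

**Theorem 2 (Stability → lossless Gaussian rounds).** *There is a universal constant $C_0$ with the following property. Let $0<\eta\le1$ and $a=\lceil C_0/\eta^2\rceil$. Then Algorithm 1 has $J=O(\eta^{-4}b\ln(1+U))$ rounds, and $Y_{t_J}/t_J$ has law exactly $P*\mathcal N(0,I/t_J)$. For all $(b,U)$-stable $P,Q$ and all $\frac12\le\alpha<1+\frac1{2\eta}$,*
$$D_\alpha(\mathsf T^P\|\mathsf T^Q)\le(1+\eta)\,D_{\alpha'}(P\|Q),\qquad \alpha'=1+\frac{(1+\eta)(\alpha-1)}{1-2\eta(\alpha-1)}.$$

The proof is in Appendix A. Neither $J$ nor the inequality involves the dimension, except through $b$ and $U$.

In particular, an $(\alpha',\epsilon)$-RDP log-concave mechanism is, up to error $\delta$, a post-processing of $O(\eta^{-4}\ln(N/\delta))$ Gaussian rounds whose transcript is $(\alpha,(1+\eta)\epsilon)$-RDP. This holds for any adjacency relation. The bound is on the divergence of the transcript, rather than on a sum of worst-case sensitivities.

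For $\alpha=1/2$ we have $\alpha'=1/2$. Since $1-H^2=e^{-D_{1/2}/2}$, Bernoulli's inequality gives
$$H^2(\mathsf T^P,\mathsf T^Q)\le(1+\eta)H^2(P,Q).\tag{3}$$

### 4.2 The Trade-off between Robustness and Running Time

**Lemma 3 (Thinning).** *Thinning is a scheme of size $K=e^{O(\Lambda)}$ and stretch $1+26/\Lambda^2$.*

The proof is in Appendix B.

**Lemma 4 (Merging).** *Suppose each step of an $r$-step process has a scheme of stretch $\kappa$ for its possible conditional laws. Merging gives a scheme for trajectory laws of size $K$ and stretch*
$$\kappa\,(1+26/\Lambda^2)^{1+\lceil\log_2r\rceil}.$$
*It calls the step schemes at most $(K+1)^{\lceil\log_2r\rceil}$ times, and only $r$ times if the steps are independent.*

*Proof.* Suppose both halves have stretch $\kappa'$. Their seeds are independent, so the concatenation decodes to the correct law. Let $p_1,q_1$ be the densities of the first half. Let $G(y)$ be the squared Hellinger distance between the conditional laws of the second half. The squared distance between the concatenated committees is
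$$H^2(C^P,C^Q)+\sum_z\sqrt{C^P(z)C^Q(z)}\;H^2(C_z'^P,C_z'^Q).$$
By (1), its expectation is at most
$$\kappa'\Bigl(H^2(p_1,q_1)+\int\sqrt{p_1q_1}\,G\Bigr)=\kappa'H^2(P,Q).$$
Only thinning increases the stretch, once per level. Each recursive call makes at most $K+1$ calls. For independent steps, $C'_z$ does not depend on $z$, so it makes two. ∎

Below, points of $\mathbb R^n$ are read to a fixed polynomial number of bits, and statements about the law of an output refer to those bits.

**Theorem 5 (Gaussian rounds → committees).** *Fix an admissible family and $\eta,\delta\in(0,1/2)$. There is a seeded algorithm, with time and seed length $\mathrm{poly}(N,1/\delta,e^{1/\eta})$, that outputs a committee $C^P$ of size $e^{O(1/\sqrt\eta)}$. Its decoding does not depend on $P$, and for all $P,Q$:*

1. *For a random seed and $z\sim C^P$, the law of $y(z)$ is within total variation $\delta$ of $P$.*
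2. *$\mathbb E\,H^2(C^P,C^Q)\le(1+\eta)H^2(P,Q)+\delta$.*
3. *For every $s\in[0,1]$, $\ \mathbb E\operatorname{err}_s(C^P,C^Q)\ge\operatorname{err}_s(P,Q)-\sqrt\eta\,H(P,Q)-\delta$.*

*Proof.* Enlarge $N$ so that $\ln N\ge1/\eta$. Let $\delta_0$ be a small constant times $\delta^4$, and put $\nu=\ln(N/\delta_0)$. Apply Lemma 1 with $\delta_0$ and Theorem 2 with $\eta/8$. Then $J=O(\nu^6)$.

Choose $\Lambda$ separately for the three stages of line 2 of Algorithm 2, so that each contributes stretch at most $1+\eta/8$.

- For the coordinates, whose step scheme is thinning on $\mathbb R$, take $\Lambda=O(\sqrt{\ln(2n)/\eta})=O(\nu)$. The lists have polynomial size, and there are $n$ calls.
- For the rounds, take $\Lambda=O(\sqrt{\ln(2J)/\eta})$. The number of calls is $\exp(O(\sqrt\nu\,\ln^{3/2}\nu))$, which is polynomial.
- For the final thinning, take $\Lambda=O(1/\sqrt\eta)$.

The paths $B_j$ have the same law for both inputs. So the squared Hellinger distance between the two chains, averaged over these paths, equals $H^2(\mathsf T^P,\mathsf T^Q)$. Lemma 4 and (3) give part 2 in exact arithmetic, because $(1+\eta/8)^4\le1+\eta$. Part 1 follows from Lemma 1 and Theorem 2. Appendix C gives a polynomial-time implementation that changes both bounds by $O(\delta_0)$.

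For part 3, let $\bar P,\bar Q$ be the actual laws of the decoded points. Apply (1) to them with $G=1$. Since $H^2\le\mathrm{TV}$,
$$E:=\int\sqrt{\bar p\bar q}\;H^2(\pi_y^P,\pi_y^Q)=\mathbb EH^2(C^P,C^Q)-H^2(\bar P,\bar Q)\le\eta H^2(P,Q)+O(\sqrt{\delta_0}).$$
Disintegrating again,
$$\mathbb E\operatorname{err}_s(C^P,C^Q)\ge\int\min\{s\bar p,(1-s)\bar q\}\,\bigl(1-\mathrm{TV}(\pi_y^P,\pi_y^Q)\bigr).$$
The minimum is at most $\frac12\sqrt{\bar p\bar q}$. By $\mathrm{TV}\le\sqrt2H$ and Cauchy–Schwarz, the right side is at least $\operatorname{err}_s(\bar P,\bar Q)-\sqrt{E/2}$. The choice of $\delta_0$ gives part 3. ∎

## 5. Applications

### 5.1 Optimal Correlated Sampling

**Theorem 6 (Committees → correlated sampling).** *For each admissible family and $\gamma,\delta\in(0,1/2)$, there is a seeded sampler $\mathcal A$ running in time $\mathrm{poly}(N,1/\delta,e^{1/\gamma^2})$. Its output is within total variation $\delta$ of its input distribution. For all $P,Q$, with $\Delta=\mathrm{TV}(P,Q)$,*
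$$\Pr_\omega[\mathcal A(P;\omega)\ne\mathcal A(Q;\omega)]\le\frac{2\Delta}{1+\Delta}+\gamma H(P,Q)+\delta.$$

Taking $\gamma=\Theta((\ln N)^{-1/2})$ and $\delta=1/N$ gives $2\Delta/(1+\Delta)+o(1)$ in polynomial time.

*Proof.* Attach a shared independent exponential variable $E_z$ to each label. Decode the label minimizing $E_z/C^P(z)$, which has law $C^P$. Two committees $C,C'$ both choose a common member $z$ with probability
$$\Bigl(\sum_{z'}\max\Bigl\{\frac{C(z')}{C(z)},\frac{C'(z')}{C'(z)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{C(z),C'(z)\}}{1+\mathrm{TV}(C,C')}.$$
So they disagree with probability at most $2t/(1+t)$, where $t=\mathrm{TV}(C,C')$. This function is increasing, concave and $2$-Lipschitz. Theorem 5 with $s=1/2$ gives $\mathbb Et\le\Delta+2\sqrt\eta H(P,Q)+2\delta$. Take $\eta=\gamma^2/16$. Reduce $\delta$ by a constant factor, which also absorbs the rounding of the $E_z$. ∎

The next proof adapts the random-subset argument of [14] to convex bodies.

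**Theorem 7 (Optimality).** *Fix $\Delta\in(0,1)$. Consider any seeded sampler for uniform distributions on boxes in $[0,1]^n$, with marginal error at most $\delta$ and no limit on time. As $n\to\infty$, there are two boxes at distance $\Delta+o(1)$ on which it disagrees with probability at least $\frac{2\Delta}{1+\Delta}-2\delta-o(1)$.*

*Proof.* Define $r>0$ by $nr^2=-\ln(1-\Delta)$. Let $S\subseteq[n]$ contain each index independently with probability $r$. For $y\in[0,1]^n$, put $A(y)=\{i:y_i\le r\}$, and consider the box $\Omega_S=\{y:A(y)\cap S=\emptyset\}$. For independent $S,S'$, the two volumes tend in probability to $1-\Delta$, and the volume of the intersection tends to $(1-\Delta)^2$. So the distance tends to $\Delta$.

Fix $0<\Delta'<\Delta$. Call the output $y$ on $\Omega_S$ *good* if $y\in\Omega_S$ and $(1-r)^{|A(y)|}\le1-\Delta'$. By the law of large numbers, it is good with probability at least $1-\delta-o(1)$.

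Fix the seed. Let $p_1\ge p_2\ge\cdots$ be the probabilities, over $S$, of obtaining the distinct points $y_1,y_2,\dots$ as good outputs. The events $S\cap A(y_i)\ne\emptyset$ are increasing, and each has probability at least $\Delta'$. Harris's inequality therefore gives $p_1+\dots+p_k\le1-\Delta'^k$ for all $k$. Thus $(p_i)$ is weakly majorized by $((1-\Delta')\Delta'^{\,i-1})$, and
$$\sum_ip_i^2\le\frac{1-\Delta'}{1+\Delta'}.$$
The outputs on $\Omega_S$ and $\Omega_{S'}$ agree with probability at most this bound plus $2\delta+o(1)$. Average over the pairs of boxes and let $\Delta'\uparrow\Delta$. ∎

### 5.2 Robustness and Accuracy of Interpretations

For $u\le1$, the Neyman–Pearson function of the noise at $x$ is
$$F_x(u)=\inf\bigl\{\mathbb E_{P_{\tilde x}}G:\ 0\le G\le1,\ \mathbb E_{P_x}G\ge u,\ \|x-\tilde x\|_d\le L\bigr\}.$$
It is the best lower bound on an attacked score that follows from the exact expected score alone.

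**Theorem 8 (Committees → $\beta$-top-$k$ robustness).** *Let the laws $P_x$ be admissible, and let $\gamma\in(0,1/2)$. Draw $T=O(\gamma^{-2}(n+\ln(1/\gamma)))$ seeds once. Algorithm 2 then evaluates $\mathbf g$ at $Te^{O(1/\gamma)}$ points and uses $\mathrm{poly}(N,e^{1/\gamma^2})$ further time. With probability at least $1-2^{-n}$ over the seeds, the following holds simultaneously for every $\mathbf g,x,d,L$, every attack $\tilde x$ and every pixel $i$:*
$$F_x(m_i(x)-\gamma)-\gamma\ \le\ m_i(\tilde x)\ \le\ 1-F_x(1-m_i(x)-\gamma)+\gamma.\tag{4}$$
*Let $0<\beta\le1$ and $k_0=\lfloor(1-\beta)k\rfloor+1\le n-k$. Write $m_{(j)}$ for the $j$-th largest entry of $\mathbf m(x)$. On the same event, $\mathbf m$ is $\beta$-top-$k$ robust at $x$ whenever*
$$F_x(m_{(k-k_0+1)}-\gamma)+F_x(1-m_{(k+k_0)}-\gamma)>1+2\gamma.\tag{5}$$
*Finally, for each fixed $\mathbf g$, with probability at least $1-2^{-n}$ we have $\|\mathbf m(x)-\mathbb E_{P_x}\mathbf g\|_\infty\le\gamma$ for all $x$.*

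At $\gamma=0$, (5) is the pixelwise certificate for infinitely many samples, as in [6]. Here it certifies the map that is actually computed, even if the network and the attack are chosen after the seeds.

*Proof.* Use Theorem 5 with $\eta=\gamma^2/16$ and $\delta=\gamma/4$. Let $C^x$ be the equal mixture of the $T$ committees, with their label sets kept disjoint. Then $\operatorname{err}_s(C^x,C^{\tilde x})$ is an average of $T$ independent bounded variables, and is $1$-Lipschitz in $s$. Apply Hoeffding's inequality to all $256^{2n}$ pairs of images and a grid of mesh $\gamma/8$ in $s$. With the stated probability,
$$\operatorname{err}_s(C^x,C^{\tilde x})\ge\operatorname{err}_s(P_x,P_{\tilde x})-\gamma\qquad\text{for all }x,\tilde x,s.$$

A pixel score is a $[0,1]$-valued test on labels. So the point $(e_1,e_2)=(1-m_i(x)+\gamma,\ m_i(\tilde x)+\gamma)$ satisfies
$$se_1+(1-s)e_2\ge\operatorname{err}_s(P_x,P_{\tilde x})\qquad\text{for all }s.$$
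These half-planes cut out the closed convex set of points that dominate some pair $(1-\mathbb E_{P_x}G,\ \mathbb E_{P_{\tilde x}}G)$. This proves the lower bound in (4). Applying it to $1-g_i$ proves the upper bound.

If robustness fails, at least $k_0$ pixels leave the top $k$ and as many enter. Some leaving pixel had rank at most $k-k_0+1$, and some entering pixel had rank at least $k+k_0$. Since $F_x$ is nondecreasing, (4) and (5) show that the former still has the strictly larger score, a contradiction.

The accuracy claim follows from part 1 of Theorem 5, Hoeffding's inequality, and a union bound over images and pixels. ∎

## 6. Conclusions

Logarithmically many adaptive Gaussian rounds reproduce any log-concave noise with almost the same RDP guarantee. As a result, the optimal correlated sampling bound and the infinite-sample robustness certificate can both be approached in polynomial time with a public seed.

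The results are theoretical. The constants are far too large for deployment, the running time is exponential in a power of $1/\gamma$, and we report no experiments. We do not know whether polynomial dependence on $1/\gamma$ is possible.

## References

[1] A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via Rényi differential privacy. arXiv:2107.01561.

[2] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI 2019.

[3] M. Lecuyer et al. Certified robustness to adversarial examples with differential privacy. IEEE S&P 2019.

[4] B. Li, C. Chen, W. Wang, L. Carin. Certified adversarial robustness with additive noise. NeurIPS 2019.

[5] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

[6] A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. Preprint, 2019.

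[7] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML 2020.

[8] S. Lyu et al. Adaptive randomized smoothing: certified adversarial robustness for multi-step defences. NeurIPS 2024.

[9] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.

[10] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML 2020.

[11] A. Levine, S. Feizi. Improved, deterministic smoothing for $\ell_1$ certified robustness. ICML 2021.

[12] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[13] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.

[14] M. Bavarian et al. Optimality of correlated sampling strategies. Theory of Computing, 2020.

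[15] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[16] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.

[17] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS 2024.

[18] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[19] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[20] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.

[21] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.

[22] N. Anari et al. Parallel discrete sampling via continuous walks. STOC 2023.

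[23] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[24] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.

[25] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

[26] W. van Dam, P. Hayden. Universal entanglement transformations without communication. Phys. Rev. A, 2003.

[27] F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. J. Comput. Graph. Statist., 2017.

[28] I. Mironov. Rényi differential privacy. CSF 2017.

[29] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[30] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[31] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. STOC 2019.

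[32] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields, 2022.

[33] C. Léonard. Girsanov theory under a finite entropy condition. Séminaire de Probabilités XLIV, 2012.

## Appendix A. Proof of Theorem 2

### A.1 The main argument

Given $Y_{t_j}$, the point $S_j^P$ has the law of (2) at time $t_{j+a}$. Line 3 samples the Brownian bridge to that point at time $t_{j+1}$. So the grid values have exactly their law under $\mathbb P$. This proves the claim about the output. The bound on $J$ follows from the definition of the grid.

Put $U'=2t_{J+a}+1$. Since $a\ge2$, we have $U'\le10U$. Extend the transcript to a path on $[0,U']$ by inserting independent Brownian bridges up to $t_J$ and running (2) afterwards. Call the resulting joint law of $(B_j)_j$ and $Y$ by $\tilde P$, and define $\tilde Q$ likewise. Their path marginals are $\mathbb P$ and $\mathbb Q$.

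Set $\ell_t=\ln(\Phi_t^P/\Phi_t^Q)(Y_t)$ and $v_j=c_j^P-c_j^Q$, where both centers are computed from the same $(Y_{t_j},B_j)$. Then
$$\tilde\ell:=\ln\frac{d\tilde P}{d\tilde Q}=\Gamma+\ell_{U'}-\ell_{t_J},\qquad \Gamma=\sum_{j<J}\frac{\langle Y_{t_{j+1}}-c_j^P,v_j\rangle+\frac12|v_j|^2}{(1-\theta)h_j}.$$
The drifts and the $v_j$ are bounded, so these variables have all exponential moments under $\tilde P$.

We will prove that every law $R$ with $\mathcal K=D_1(R\|\tilde P)<\infty$ satisfies
$$\mathbb E_R\tilde\ell\le(1+\eta)\,\mathbb E_R\ell_{U'}+2\eta\mathcal K.\tag{6}$$

This implies the theorem. Multiply (6) by $\tau=\alpha-1$, subtract $\mathcal K$, and use the Gibbs principle $\ln\mathbb E_{\tilde P}e^G=\sup_R(\mathbb E_RG-\mathcal K)$. For $\tau>0$ we obtain
$$\ln\mathbb E_{\tilde P}e^{\tau\tilde\ell}\le(1-2\eta\tau)\ln\mathbb E_{\mathbb P}e^{(\alpha'-1)\ell_{U'}},$$
and for $\tau<0$ the reverse inequality. In both cases, division by $\tau$ gives $D_\alpha(\tilde P\|\tilde Q)\le(1+\eta)D_{\alpha'}(\mathbb P\|\mathbb Q)$. For $\tau=0$, take $R=\tilde P$. Data processing on both sides finishes the proof.

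We turn to (6). From now on, expectations are under $R$, and $\lesssim$ and $O(\cdot)$ hide only universal constants. Abbreviate $\mu_t^P(Y_t)$ to $\mu_t^P$, and similarly for $\Sigma$. By Girsanov's theorem under finite entropy [33],
$$dY_t=(\mu_t^P+u_t)\,dt+dW_t,\qquad \tfrac12\mathbb E\int_0^{U'}|u_t|^2dt\le\mathcal K,$$
where $u$ is adapted and $W$ is Brownian in the filtration of $Y$. Define
$$f_t=\mu_t^P-\mu_t^Q,\qquad M=\mathcal K+\mathbb E\int_0^{U'}|f_t|^2dt.$$
The function $\Phi$ solves the backward heat equation. Itô's formula therefore gives
$$d\mu_t^P=\Sigma_t^P(dY_t-\mu_t^Pdt),\qquad \mathbb E\ell_t=\mathbb E\int_0^t\bigl(\langle f_s,u_s\rangle+\tfrac12|f_s|^2\bigr)ds,\tag{7}$$
and the first identity also holds for $Q$. Section A.2 proves three claims.

- **(i)** With $e_j=\sup_{t\in I_j}\mathbb E|f_t-f_{t_j}|^2$, we have $\sum_jh_je_j\lesssim M/a$.
- **(ii)** $\sum_j\mathbb E|v_j-h_jf_{t_j}|^2/h_j\lesssim M/a$.
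- **(iii)** $|\mathbb E\Gamma-\mathbb E\ell_{t_J}|\lesssim M/\sqrt a$.

By (7), $2\mathcal K+\mathbb E\ell_{U'}\ge\mathcal K+\frac12\mathbb E\int|f+u|^2$. Also $\mathbb E\int|f|^2\le2\mathbb E\int|f+u|^2+4\mathcal K$. Hence $M\le5(2\mathcal K+\mathbb E\ell_{U'})$. Since $\tilde\ell-\ell_{U'}=\Gamma-\ell_{t_J}$, claim (iii) gives (6) when $C_0$ is large enough. ∎

### A.2 Proofs of the claims

Put $\lambda_t=b/(1+t)$ and $\rho_t=|u_t|+|f_t|$, so that $\mathbb E\int\rho_t^2\lesssim M$. The grid satisfies $\lambda_{t_j}w_j\le2/a$. Almost every $t$ lies in at most $a$ windows $I_j$, and $a\theta\le1$. Thus, by Cauchy–Schwarz,
$$\sum_j\frac{h_j}{w_j^2}\,\mathbb E\Bigl(\int_{I_j}\rho_t\,dt\Bigr)^2\le\theta\sum_j\mathbb E\int_{I_j}\rho_t^2\,dt\lesssim M.\tag{8}$$
By stability and Grönwall's inequality, the solution of (2) on $I_j$ is an $e$-Lipschitz function of its driving path in the supremum norm. The same is true for $Q$.

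*Proof of (i).* By (7),
$$df_t=(\Sigma_t^P-\Sigma_t^Q)\,dW_t+r_t\,dt,\qquad r_t=(\Sigma_t^P-\Sigma_t^Q)u_t-\Sigma_t^Qf_t.$$
Both covariances lie between $0$ and $\lambda_tI$, so $|r_t|\le\lambda_t\rho_t$. With $q_t=\mathbb E\|\Sigma_t^P-\Sigma_t^Q\|_F^2$, Itô's isometry gives
$$e_j\le2\int_{I_j}q_t\,dt+\frac{8}{a^2w_j^2}\,\mathbb E\Bigl(\int_{I_j}\rho_t\,dt\Bigr)^2.$$
By (8), the second term contributes $O(M/a^2)$ to $\sum h_je_j$.

For the first term, let $\chi(t)=\min\{1+t,U'-t\}$, which equals $1+t$ on every window. Since $h_j\le(1+t)/(a^2b)$ on $I_j$,
$$\sum_jh_j\int_{I_j}q_t\,dt\le\frac1{ab}\int_0^{U'}\chi q_t\,dt.$$
Now $q_t=\frac d{dt}\mathbb E|f_t|^2-2\mathbb E\langle f_t,r_t\rangle$. Integrate by parts, using $\chi(U')=0$, $|\chi'|\le1$ and $\chi\lambda_t\le b$:
$$\int_0^{U'}\chi q_t\,dt\le\mathbb E\int|f_t|^2+2b\,\mathbb E\int\rho_t^2\lesssim bM.$$
This proves (i). It also gives $\sum_jh_j\mathbb E|f_{t_j}|^2\lesssim M$.

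*Proof of (ii).* Let $k_j$ be the expected relative entropy of the law of $B_j$ given $Y_{t_j}$, with respect to Wiener measure. Let
$$\xi_j=\mathbb E[\,Y_{t_{j+1}}-c_j^P\mid Y_{t_j},B_j\,].$$
Apply the chain rule in the order $B_0,Y_{t_1},B_1,\dots$, followed by convexity. A law with mean $c+\xi$ has relative entropy at least $|\xi|^2/(2\sigma^2)$ with respect to $\mathcal N(c,\sigma^2I)$. Therefore
$$\sum_j\Bigl(k_j+\frac{\mathbb E|\xi_j|^2}{2h_j}\Bigr)\le\mathcal K.\tag{9}$$

Apply [33] conditionally on $Y_{t_j}$. It couples $B_j$ to a Brownian motion $B_j'$, independent of $Y_{t_j}$, with $\mathbb E\sup|B_j-B_j'|^2\le2w_jk_j$. For either center $c_j\in\{c_j^P,c_j^Q\}$ it follows that
$$\mathbb E\,|c_j(Y_{t_j},B_j)-c_j(Y_{t_j},B_j')|^2\lesssim\theta^2w_jk_j\le h_jk_j/a.\tag{10}$$
By (9), it suffices to prove (ii) with $B_j'$ in place of $B_j$. We may then use the increments of $W$ on $I_j$ instead, since they have the same joint law with $Y_{t_j}$.

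On $I_j$, the path $Y$ solves the $P$-equation driven by $W+\int u$. It also solves the $Q$-equation driven by $W+\int(u+f)$. So both solutions driven by $W$ stay within $e\int_{I_j}\rho_t\,dt$ of $Y$. Subtracting their integral equations gives
$$\bigl|v_j(Y_{t_j},W)-h_jf_{t_j}\bigr|\le\theta\int_{I_j}|f_t-f_{t_j}|\,dt+\frac{4e\theta}a\int_{I_j}\rho_t\,dt.$$
Square, take expectations, divide by $h_j$ and sum. Claim (i) and (8) give (ii).

*Proof of (iii).* Since $v_j$ is a function of $(Y_{t_j},B_j)$, we may replace $Y_{t_{j+1}}-c_j^P$ by $\xi_j$ in $\mathbb E\Gamma$. Then (ii), (9), $\theta\le1/a$ and Cauchy–Schwarz give
$$\mathbb E\Gamma=\sum_j\mathbb E\bigl[\langle\xi_j,f_{t_j}\rangle+\tfrac12h_j|f_{t_j}|^2\bigr]+O(M/\sqrt a).\tag{11}$$

Write $\mathbb E_j$ for conditioning on $Y_{t_j}$. The equation for $Y$ gives
$$\mathbb E_j\xi_j=\mathbb E_j\int_{t_j}^{t_{j+1}}u_t\,dt+\mathbb E_j\int_{t_j}^{t_{j+1}}(\mu_t^P-\mu_{t_j}^P)\,dt-\mathbb E_j\bigl[c_j^P-Y_{t_j}-h_j\mu_{t_j}^P\bigr].$$
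By (7), the drift of $\mu_t^P$ is $\Sigma_t^Pu_t$. Since $h_j\lambda_{t_j}=a^{-2}$, the second term has mean square at most $a^{-4}h_j\,\mathbb E\int_{t_j}^{t_{j+1}}|u_t|^2$.

The third term vanishes when $B_j$ is replaced by $B_j'$, because the posterior mean is a martingale along (2). By (10), its mean square is $O(h_jk_j/a)$.

By Cauchy–Schwarz, these two terms contribute $O(M/\sqrt a)$ to (11). Hence
$$\mathbb E\Gamma=\sum_j\mathbb E\int_{t_j}^{t_{j+1}}\bigl(\langle f_{t_j},u_t\rangle+\tfrac12|f_{t_j}|^2\bigr)dt+O(M/\sqrt a).$$
By (i), replacing $f_{t_j}$ with $f_t$ costs another $O(M/\sqrt a)$. The sum then equals $\mathbb E\ell_{t_J}$ by (7). ∎

## Appendix B. Proof of Lemma 3

**The decoded law.** By the Poisson mapping theorem, the times $\tau_z$ form a unit-rate process with independent marks $y_z\sim p$. The weights depend only on the times, so the decoded law is $p$. List the first $K$ points in random order. The numbers $s_j=\ln(\tau_*/\tau_j)$ are then independent standard exponentials, independent of the marks.

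**Reduction to a derivative.** For $0\le t\le1$, put
$$A_t=(1-t)\sqrt p+t\sqrt q,\qquad p_t=A_t^2/\|A_t\|_2^2,\qquad \Psi_t=\|A_t\|_2\sqrt{C^{p_t}}.$$
Points are ranked by $A_t(y_z)/\sqrt{u_z}$, which is affine in $t$. The $(K+1)$-st largest value is at least half the smaller of its two endpoint values. Only finitely many points ever reach this level, because $\max(p,q)$ is integrable. Almost surely, no three of these affine functions meet at a positive value, so the weights never all vanish. Thus $\Psi_t$ is Lipschitz in $t$. It suffices to prove, for each $t\in(0,1)$, that
$$\mathbb E\|\dot\Psi_t\|_2^2\le(1+26/\Lambda^2)\|\dot A_t\|_2^2,$$
since $\|\Psi_1-\Psi_0\|_2^2\le\int_0^1\|\dot\Psi_t\|_2^2dt$ and $\dot A_t=\sqrt q-\sqrt p$.

The vectors $\Psi_t$ and $A_t$ have the same norm, hence the same radial speed. Their squared tangential speeds are $\|A_t\|_2^2/4$ times the Fisher informations of $C^{p_t}$ and $p_t$, respectively.

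Let $\sigma_j=\partial_t\ln p_t(y_j)$, and let $\sigma_*$ be the corresponding value at the threshold point. These variables are independent and centered, with variance $\mathcal I$ equal to the Fisher information of $p_t$. Also $\dot s_j=\sigma_j-\sigma_*$. Put
$$\xi_j=2\varphi'(s_j)/\varphi(s_j),\qquad Z=\sum_j\varphi(s_j)^2.$$
The committee's Fisher information is the variance of $\xi_j(\sigma_j-\sigma_*)$ under the weights $\varphi(s_j)^2/Z$. Bound this variance by the second moment about $-\sigma_*$, and average over the marks. The result is at most
$$\mathcal I\sum_j\frac{\varphi(s_j)^2}Z\bigl(\xi_j^2+(\xi_j-1)^2\bigr)=\mathcal I\Bigl(1+\frac{2V}Z\Bigr),\qquad V=\sum_j(4\varphi'^2-2\varphi\varphi')(s_j).$$
It remains to show that $\mathbb E[V/Z]\le13/\Lambda^2$.

**The ratio.** Write $\varphi=e^{s/2}\psi$. Direct integration over $(0,\infty)$ gives
$$\int\psi^2\ge\tfrac23\Lambda^3,\qquad\int\psi'^2=2\Lambda-1,\qquad\int\psi\psi'=0.$$
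Since $4\varphi'^2-2\varphi\varphi'=e^s(2\psi\psi'+4\psi'^2)$, the number $r=\mathbb EV/\mathbb EZ$ lies in $[0,12/\Lambda^2]$.

We have $0\le\varphi,\varphi'\le e^\Lambda$. So $V-rZ$ is a sum of $K$ independent centered variables, each bounded by $4e^{2\Lambda}$. Also $\varphi(s)\ge\min(s,1)$, which gives $\mathbb E\varphi(s_1)^{-1/2}\le2$. By the AM–GM and Jensen inequalities,
$$\mathbb EZ^{-2}\le K^{-2}\bigl(\mathbb E\varphi(s_1)^{-4/K}\bigr)^K\le256/K^2.\tag{12}$$
Cauchy–Schwarz now gives $\mathbb E[V/Z]\le r+64e^{2\Lambda}/\sqrt K\le13/\Lambda^2$. ∎

## Appendix C. Finite Precision and Short Seeds

We compare the implementation with the exact construction, on the same input and seed, in the metric $(\mathbb EH^2)^{1/2}$. Each elementary operation can be performed with error $\zeta$ in time $\mathrm{poly}(N/\delta,1/\zeta)$.

**Centers.** Use Euler's method on $I_j$. Estimate each drift by averaging samples from Lemma 1, using coins independent of the rest of the seed. The support has radius at most $N$. So the drift is bounded by $N$, is $b$-Lipschitz in $y$, and is $N^3$-Lipschitz in $t$, because $\partial_t\mu=-\frac12\operatorname{Cov}(X,|X|^2)$.

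Polynomially many steps and samples make the mean-square drift error smaller than any prescribed inverse polynomial. This allows for reading the starting point and the Brownian increments to finite precision. Grönwall's factor on $I_j$ is at most $e$, so the center is computed to the same kind of accuracy.

A center error $v$ changes the Gaussian by at most $|v|/\sqrt{h_j}$ in Hellinger distance, and the exact scheme for that Gaussian has stretch at most $2$. Clip the Brownian increments at a polynomial level that is exceeded with probability at most $\zeta^2$.

**Coordinates.** Replace each one-dimensional Gaussian by a rational histogram within Hellinger distance $\zeta$. Polynomially many cells of a fixed grid suffice. Lemma 3 controls the effect on the committee. All states visited by the implementation now have polynomial norm, as Lemma 1 requires.

**Thinning.** Every input is now constant on polynomially many cells and zero elsewhere. Only the lowest $K+1$ points above each cell matter, and their heights are sums of exponential variables. Outside an event of probability $\zeta^2$, polynomially many bits determine all their log-times to any prescribed inverse-polynomial accuracy.

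Order statistics are $1$-Lipschitz, and $\varphi$ is $e^\Lambda$-Lipschitz. Normalizing the vector $(\varphi(s_z))_z$ multiplies its error by at most $2/\sqrt Z$. By (12), we obtain rational weights on at most $K$ labels with error $O(\zeta)$. If all computed weights vanish, output any candidate label.

**Propagation.** Suppose both halves of a merge have error at most $E$ from every state the implementation can reach. Replacing the second half changes the concatenation by at most $E$, because its seed is independent of the first half. Replacing the first half, with the same exact continuation, also changes it by at most $E$. Lemma 3 then bounds the error after thinning by $3E+O(\zeta)$.

The total depth is $O(\ln(2nJ))$. Hence an inverse-polynomial $\zeta$ makes the final error at most $\delta_0$.

**Seeds.** So far the seed is a table of independent bits. Labels, and hence addresses in the table, have polynomial length. A run reads at most a polynomial number $q$ of bits. Replace the table by a $2q$-wise independent function, obtained from a random polynomial over a binary field. This preserves the joint law of any two runs, even with adaptive reads. The guarantees of Theorems 5 and 6 involve at most two runs, so they are unchanged. ∎
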